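# Safe Data Augmentation for Causal Partial Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal effect has a known symmetry, partial identification (PI) bounds may be computed on randomly transformed data. Such bounds remain valid, but can be narrower or wider than the original ones. We ask which augmentation laws are *safe*: under the partial-$r^2$ model, they never increase mean squared width, for any treatment distribution and any finite-dimensional linear hypothesis class closed under the symmetry. We give three families of safe laws. In particular, over any group, a transformation distributed like its inverse is safe when applied with probability $t\le 1/2$, whereas for $t>1/2$ the worst-case inflation is exactly $t/(1-t)$. Uniform augmentation over a compact group yields no gain at all. We then show that safety has no general test. Positive-definiteness characterizes it for symmetric laws and saturated classes, yet allows exponential inflation in linear regression. In general, safety is undecidable, already for rational laws on finite cyclic groups.

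## 1 Introduction

Under hidden confounding, a causal effect can often only be bounded. Sensitivity models obtain bounds by limiting how much variation the confounder explains (Cinelli & Hazlett, 2020; Chernozhukov et al., 2021). Akbar et al. (2026) recently proposed to tighten them with known symmetries, by running an unmodified PI solver after data augmentation (DA). They prove that validity is preserved, and that mean squared width is multiplied by an observable factor $\Omega$.

Their analysis takes the augmentation as given, and $\Omega\le1$ is a condition to be checked on each dataset. But a symmetry only says which transformations are allowed. Someone must still choose how often to apply each of them. For linear features and additive zero-mean noise this choice is harmless, since the feature covariance only grows. For flips, rotations and permutations, total second moment is conserved, so DA adds variation in one direction by removing it from another. This leads to our question:

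> *Which augmentation laws are guaranteed, before seeing any data, not to widen the bounds?*

**Contributions.** We prove such a guarantee for three ways of drawing transformations, and find the exact augmentation rate at which it fails (§3.1). For compact groups, we show that augmenting every sample uniformly gives $\Omega=1$, while augmenting half of them achieves a provable share of the best possible gain (§3.2). We then ask for a complete description of the safe laws. A spectral test is exact for symmetric laws and saturated classes, but fails exponentially for affine classes (§4.1). No other algorithmic test can replace it (§4.2). Proofs are in §A.

## 2 Preliminaries

### 2.1 Partial identification under data augmentation

We follow the setting of Akbar et al. (2026). Treatment $X\in\mathcal X$ and outcome $Y$ satisfy $Y=h_\star(X)+U+\xi$, with hidden confounder $U$ and exogenous noise $\xi$, both of mean zero. A topological group $\mathcal T$ acts on $\mathcal X$, and $h_\star(\tau x)=h_\star(x)$ for all $\tau\in\mathcal T$. DA replaces $X$ by $\tilde X=TX$, where $T\sim\mu$ is independent of the data. We call $\mu$ the *augmentation law*.

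Let $\mathcal H$ be a linear class of dimension $k+1\ge2$ that contains the constants. For a basis $\phi:\mathcal X\to\mathbb R^{k+1}$, put

$$M=\mathbb E[\phi(X)\phi(X)^\top],\qquad \tilde M=\mathbb E[\phi(\tilde X)\phi(\tilde X)^\top].$$

Write $h_{\rm erm},\tilde h_{\rm erm}$ for the least-squares fits before and after DA, and $\sigma^2,\tilde\sigma^2$ for their risks. With confounding budget $\gamma$, the identified set consists of the $h\in\mathcal H$ that match the mean of $Y$ and have excess risk at most $\sigma^2\gamma$. After DA we use the re-calibrated budget $\gamma/\rho$ of Akbar et al., where $\rho=\tilde\sigma^2/\sigma^2$. By their Lemma 2, the two intervals at a query $x$ are

$$h_{\rm erm}(x)\pm\sigma\sqrt{\gamma\,(\phi(x)^\top M^{-1}\phi(x)-1)},\qquad \tilde h_{\rm erm}(x)\pm\sigma\sqrt{\gamma\,(\phi(x)^\top \tilde M^{-1}\phi(x)-1)}.$$

Averaging squared widths over $x\sim p_X$, their ratio is

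$$\Omega=\frac{\operatorname{tr}(\tilde M^{-1}M)-1}{k}.\tag{1}$$

This is their Proposition 2 in uncentered coordinates. Without re-calibration, the ratio is $\rho\,\Omega$.

### 2.2 Stable classes and safe laws

**Assumption 1** (stable class). $M$ and $\tilde M$ are finite, $M\succ0$, and $\phi(\tau x)=\pi(\tau)\phi(x)$ for a continuous representation $\pi$ of $\mathcal T$.

Thus $h\circ\tau\in\mathcal H$ whenever $h\in\mathcal H$, although $h$ itself need not be invariant. Examples are polynomials of bounded degree under affine maps, band-limited functions under rotations, and the *saturated* class of all functions on a finite $\mathcal X$. Since $\pi(T)$ is invertible, $\tilde M\succ0$.

Stability also gives validity. The post-DA risk of $h$ is the average risk of $h\circ T\in\mathcal H$, so $\tilde\sigma^2\ge\sigma^2$. The risk and mean of $h_\star$ are unchanged. Hence the post-DA set contains $h_\star$ whenever the baseline set does.

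An *instance* is an action, a class and a distribution $p_X$ satisfying Asm. 1. We call $\mu$ **safe** if $\Omega\le1$ on every instance. We call $T$ *symmetric* if $T^{-1}$ has the same law as $T$.

## 3 Augmentations That Never Widen Bounds

### 3.1 Three safe constructions

**Theorem 1** (safe augmentations). *The law of $T$ is safe in each of the following cases.*

**(A)** *Round trip: $T=T_1^{-1}T_2$, where $T_1,T_2$ are i.i.d., possibly conditionally on a latent variable.*

**(B)** *Coin flip: $T$ equals a symmetric $S$ with probability $t\le1/2$, and the identity otherwise. If $0<t<1/2$, then $\Omega<1$ unless $\tilde M=M$.*

**(C)** *Geometric depth: $\mathcal T$ is compact and $T=S_N\cdots S_1$, where the $S_i$ are i.i.d. from any law and, independently, $\Pr(N=j)=(1-s)s^j$ for $j\ge0$ and some $s\in[0,1)$.*

Parts (A) and (B) need neither compactness nor commutativity. Part (A) covers centered Gaussian or Laplace translations, rotation angles and log-scales, since each is a difference of i.i.d. variables. Part (B) converts any invertible pipeline into a safe one: apply it with probability $t/2$, and its inverse with probability $t/2$. Both conditions in (B) are needed.

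**Corollary 1** (worst case of a coin flip). *For $1/2\le t<1$, the supremum of $\Omega$ over all groups, symmetric $S$ and instances is $t/(1-t)$. If $S$ need not be symmetric, then for every $t\in(0,1)$ some coin flip is unsafe.*

### 3.2 Uniform augmentation

For compact groups, the usual choice is the Haar law. It is safe, but only because it gains nothing. To compare laws, put $\Theta(\mu)=\operatorname{tr}(\tilde M^{-1}M)/(k+1)=(k\Omega+1)/(k+1)$.

**Proposition 1** (full vs. half augmentation). *Let $\mathcal T$ be compact. On every instance, the Haar law has $\Omega=1$, and*

$$\Theta\big(\tfrac12\delta_{\rm Id}+\tfrac12{\rm Haar}\big)\le\sqrt{\inf\nolimits_\mu\Theta(\mu)}.$$

So one fixed law attains at least half of the reduction in $\log\Theta$ available to any law, even one tuned to the data. Full augmentation attains none of it. Without re-calibration, it multiplies mean squared width by exactly $\rho\ge1$.

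## 4 Recognizing Safe Augmentations

Thm. 1 gives sufficient conditions. We now look for a condition that is also necessary.

### 4.1 A spectral test and its failure

A symmetric law on a finite group is *positive-definite* if the matrix $(\mu(ab^{-1}))_{a,b\in\mathcal T}$ is positive semidefinite. For abelian groups, this means that all Fourier coefficients are nonnegative.

For a saturated class, the trace in Eq. (1) is $\sum_xp_X(x)/p_{\tilde X}(x)$. This is a diversity of order zero, so the following is essentially a case of the maximum diversity theorem of Leinster & Meckes (2016). We include a short proof.

**Proposition 2** (saturated classes). *A symmetric law on a finite group has $\Omega\le1$ on all saturated instances if and only if it is positive-definite.*

One might expect a smaller class to inherit this guarantee. It does not.

**Theorem 2** (exponential inflation). *Let $d$ be a multiple of $16$, and let $\mathcal T=\{\pm1\}^d$ act on $\mathcal X=\{\pm1\}^d$ by sign flips. There is a positive-definite law for which the affine class has*

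$$\sup\nolimits_{p_X}\Omega\ \ge\ (3/2)^{d/16}/d.$$

The same augmentation is thus harmless with $2^d$ parameters, and can be exponentially harmful with $d+1$.

### 4.2 Undecidability

**Theorem 3** (safety is undecidable). *Consider laws on the cyclic groups $\mathbb Z_m$, each given as a list of $m$ rational probabilities. The set of safe laws is not recursively enumerable. In particular:*

**(A)** *No algorithm decides whether a given law is safe.*

**(B)** *No computable function of an unsafe law bounds the smallest $k$ at which it fails.*

No list of effectively checkable sufficient conditions can therefore cover all safe laws, even for finitely many planar rotations.

The proof has three steps. (i) Safety is equivalent to a trace inequality for matrices of all sizes. (ii) We perturb the uniform law by a sawtooth. The first-order effect on $\Omega$ vanishes, and the second-order effect telescopes to a sum of cubes, which rewards matrices for being projections. (iii) A smaller perturbation rewards these projections for winning a nonlocal game. Whether the game can be won is undecidable, by $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020).

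## 5 Examples

**Planar rotations.** Take the affine class on $\mathbb R^2$, and centered $X$ with covariance $\operatorname{diag}(1+r,1-r)$. Rotate by a symmetric angle $\theta$ and put $c=\mathbb E\cos2\theta$. The post-DA covariance is $\operatorname{diag}(1+cr,1-cr)$, so

$$\Omega=\frac{1-cr^2}{1-c^2r^2}.$$

| Rotation | Probability applied | $c$ | $\Omega$ at $r=0.8$ |
|---|---|---|---|
| $\pm90^\circ$ | $1$ | $-1$ | $4.56$ |
| $\pm90^\circ$ | $1/4$ | $1/2$ | $0.81$ |
| uniform on $[-135^\circ,135^\circ]$ | $1$ | $-0.21$ | $1.17$ |
| uniform on $[-135^\circ,135^\circ]$ | $1/2$ | $0.39$ | $0.83$ |
| Haar | $1$ | $0$ | $1$ |
| Haar | $1/2$ | $1/2$ | $0.81$ |

**Small jitter.** On the circle, take features $1,\cos jx,\sin jx$ and a density proportional to $1+\cos2jx$. The same formula holds with $r=1/2$ and $c=\mathbb E\cos2j\theta$. If $\theta$ is uniform on $[-a,a]$ with $0<a<\pi/2$, then $c<0$ for some $j$. Uniform angular jitter is therefore unsafe however small it is, while Gaussian jitter is safe at every scale.

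## 6 Discussion

**Limitations.** Safety concerns population mean squared width. It does not control the width at each query, or the movement of the interval's center. Stability cannot simply be dropped, and frozen neural features will generally violate it. Indeed, let $\mathcal X$ consist of $\mathcal T$ and one fixed point, take $\mathcal H=\operatorname{span}\{1,\mathbf 1_{\rm Id}\}$, and put mass $\epsilon$ on $\rm Id$ and the rest on the fixed point. If $\mu$ has an atom at the identity, then $\Omega\to1/\mu(\{{\rm Id}\})$ as $\epsilon\to0$. Finally, Thm. 3 concerns guarantees over all instances, and its laws are very close to uniform. On a given dataset, $\Omega$ is easy to compute.

**Broader applicability.** Adding constraints to the post-DA program, such as using $T$ as an instrument, only shrinks its intervals, so Thm. 1 still applies. Since $p_X$ is arbitrary, the theorem also holds for empirical distributions when the average over $T$ is exact.

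**Related work.** The closest work is Akbar et al. (2026), to whom the method, its validity, the re-calibration and the factor $\Omega$ are due. Most other DA theory concerns estimation error (Chen et al., 2020; Tahmasebi et al., 2026). For example, Lawrence et al. (2025) show that full augmentation reduces the risk of under-parameterized Gaussian least squares even on non-invariant data. Prop. 1 shows that PI width behaves differently. Geometric compositions appear as a model of DA in Dao et al. (2019).

Thm. 1(A) uses convexity of the matrix inverse, as in Choi (1974); Buscemi et al. (2016) prove a related entropy inequality for a channel followed by its adjoint. Thm. 2 exploits the gap between rank bounds and eigenvalue bounds first exhibited by Haemers (1979). Lem. 1 below turns safety into a cyclic matrix inequality, particular cases of which were studied by Choudhury & Sivakumar (2021). Thm. 3 shows that this family of inequalities is undecidable. Other consequences of $\mathrm{MIP}^*=\mathrm{RE}$ include the undecidability of independent set games (Mančinska et al., 2025). Encoding a graph in the differences of a sparse subset of a cyclic group is a known device (Codenotti et al., 1998).

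**Future work.** The laws in Thm. 3 are not symmetric. We do not know whether safety is decidable for symmetric laws.

**Conclusion.** Safe augmentations cannot be recognized in general, but they are easy to construct. For a stable class, it suffices to make the transformation symmetric and leave at least half of the data untouched.

## References

U. Akbar, Z. Zaidi, N. Kilbertus, K. Muandet, B. Dai. Symmetry-informed causal partial identification. arXiv:2610.09230, 2026.

F. Buscemi, S. Das, M. M. Wilde. Approximate reversibility in the context of entropy gain, information gain, and complete positivity. *Phys. Rev. A* 93, 2016.

S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. *JMLR* 21, 2020.

V. Chernozhukov, C. Cinelli, W. Newey, A. Sharma, V. Syrgkanis. Long story short: Omitted variable bias in causal machine learning. arXiv:2112.13398, 2021.

M.-D. Choi. A Schwarz inequality for positive linear maps on C\*-algebras. *Illinois J. Math.* 18, 1974.

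P. N. Choudhury, K. C. Sivakumar. Nesbitt and Shapiro cyclic sum inequalities for positive definite matrices. arXiv:2110.10933, 2021.

C. Cinelli, C. Hazlett. Making sense of sensitivity: Extending omitted variable bias. *J. R. Stat. Soc. B* 82, 2020.

B. Codenotti, I. Gerace, S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra Appl.* 285, 1998.

T. Dao, A. Gu, A. J. Ratner, V. Smith, C. De Sa, C. Ré. A kernel theory of modern data augmentation. *ICML*, 2019.

W. Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inf. Theory* 25, 1979.

Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

S.-J. Kim, V. Paulsen, C. Schafhauser. A synchronous game for binary constraint systems. *J. Math. Phys.* 59, 2018. arXiv:1707.01016.

H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt, R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349, 2025.

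T. Leinster, M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy* 18, 2016.

L. Mančinska, P. Spaas, T. Spirig. Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253, 2025.

B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418, 2026.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

## A Proofs

By Eq. (1), $\Omega\le1$ if and only if $\operatorname{tr}(\tilde M^{-1}M)\le k+1$. Under Asm. 1, $\tilde M=\mathbb E[\pi(T)M\pi(T)^\top]$.

### A.1 Proof of Thm. 1—Safe augmentations

Sketch: (i) use convexity to undo the return leg of a round trip, (ii) write a coin flip as a round trip, and (iii) apply AM–GM to a renewal equation.

**Part (A).** Let $W$ be the latent variable and $B=\mathbb E[\pi(T_2)M\pi(T_2)^\top\mid W]$. Then

$$\tilde M=\mathbb E[\pi(T_1)^{-1}B\,\pi(T_1)^{-\top}].$$

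Here $B$ is a.s. finite because $\tilde M$ is finite, and $B\succ0$. The map $A\mapsto\operatorname{tr}(A^{-1}M)$ is convex on positive-definite matrices, since $v^\top A^{-1}v=\sup_u(2u^\top v-u^\top Au)$. Jensen's inequality gives

$$\operatorname{tr}(\tilde M^{-1}M)\le\mathbb E\operatorname{tr}\big(B^{-1}\pi(T_1)M\pi(T_1)^\top\big)=\mathbb E\operatorname{tr}(B^{-1}B)=k+1.$$

**Part (B).** Choose $s\in[0,1]$ with $2s(1-s)=t$. Given $S$, let $T_1,T_2$ independently equal $S$ with probability $s$ and the identity otherwise. Then $T_1^{-1}T_2$ is $S$ or $S^{-1}$ with probability $t/2$ each, and the identity otherwise. By symmetry it has the law of $T$, so (A) applies.

For strictness, let $M_1=\mathbb E[\pi(S)M\pi(S)^\top]$ and $M_t=(1-t)M+tM_1$. If $\lambda_i$ are the eigenvalues of $M^{-1}M_1$, then

$$\operatorname{tr}(M_t^{-1}M)=\sum_i\frac1{1+t(\lambda_i-1)}.$$

This equals $k+1$ at $t=0$, is at most $k+1$ at $t=1/2$, and is strictly convex unless $M_1=M$.

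**Part (C).** Memorylessness gives $\tilde M=(1-s)M+s\,\mathbb E[\pi(S_1)\tilde M\pi(S_1)^\top]$. Compactness gives $|\det\pi|=1$. So $\tilde M^{-1}\pi\tilde M\pi^\top$ has positive eigenvalues with product one, and its trace is at least $k+1$. Multiplying the first identity by $\tilde M^{-1}$ and taking traces,

$$k+1\ge(1-s)\operatorname{tr}(\tilde M^{-1}M)+s(k+1).\qquad\square$$

### A.2 Proof of Cor. 1—Worst case of a coin flip

**Upper bound.** For $t\ge1/2$ we have $M_t\succeq2(1-t)M_{1/2}$. With $c=1/(2(1-t))\ge1$, Thm. 1(B) gives

$$\Omega\le\frac{c(k+1)-1}{k}\le2c-1=\frac t{1-t}.$$

**Attainment.** Let $S$ swap the two points of $\mathcal X=\{0,1\}$, and take the saturated class. As $p_X(1)\to0$, the sum $\sum_xp_X(x)/p_{\tilde X}(x)$ tends to $1/(1-t)$. Since $k=1$, $\Omega\to t/(1-t)$.

**Without symmetry.** Let $S$ add one on $\mathcal X=\mathbb Z_m$. Take the saturated class and $p_X(x)\propto L^x$ for $0\le x<m$. As $L\to\infty$, the same sum tends to $(m-1)/(1-t)$. This exceeds $k+1=m$ once $m>1/t$. $\square$

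### A.3 Proof of Prop. 1—Full vs. half augmentation

Let $\bar M$ be the post-DA moment matrix under the Haar law, so that $\pi(\tau)\bar M\pi(\tau)^\top=\bar M$. Choose the basis with $\bar M=I$. Then $\pi$ is orthogonal, and $\operatorname{tr}\tilde M=\operatorname{tr}M=k+1$ for every law. The Haar law thus has $\operatorname{tr}(\bar M^{-1}M)=k+1$.

Let $\lambda_i$ be the eigenvalues of $M$ and $F=\sum_i\sqrt{\lambda_i}/(k+1)$. For any law, Cauchy–Schwarz gives $(\operatorname{tr}M^{1/2})^2\le\operatorname{tr}(\tilde M^{-1}M)\operatorname{tr}\tilde M$, that is, $\Theta(\mu)\ge F^2$. Half augmentation has $\tilde M=(M+I)/2$, so

$$\Theta=\frac1{k+1}\sum_i\frac{2\lambda_i}{1+\lambda_i}\le F.\qquad\square$$

### A.4 Proof of Prop. 2—Saturated classes

Let $n=|\mathcal X|$ and $Z_{xy}=\Pr(Ty=x)$. This matrix is symmetric and doubly stochastic. Write $p=p_X$, $q=Zp$ and $w_x=p_x/q_x$, so that the trace in Eq. (1) is $\sum_xw_x$.

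**Sufficiency.** If $\mu$ is positive-definite, then $Z\succeq0$, because

$$f^\top Zf=\frac1{|\mathcal T|}\sum_y\sum_{a,b}\mu(ab^{-1})f(ay)f(by).$$

Using this with $Z\mathbf 1=\mathbf 1$, and then AM–GM,

$$\frac1n\Big(\sum_xw_x\Big)^2\le w^\top Zw\le\sum_{x,y}Z_{xy}\,p_xp_y\,\frac{q_x^{-2}+q_y^{-2}}2=\sum_xw_x.$$

Hence $\sum_xw_x\le n$.

**Necessity.** Otherwise take $\mathcal X=\mathcal T$ and $f\ne0$ with $Zf=\lambda f$, $\lambda<0$. Then $f\perp\mathbf 1$. For $p\propto\mathbf 1+\epsilon f$ and small $\epsilon>0$,

$$\sum_xw_x=n+\epsilon^2(\lambda^2-\lambda)\|f\|^2+O(\epsilon^3)>n.\qquad\square$$

### A.5 Proof of Thm. 2—Exponential inflation

Put $w=d/8$, which is even, and $\beta=(2/3)^{d/16}$. Let $\nu$ flip a uniformly random set of $w$ coordinates, and set $\mu=(\beta\delta_{\rm Id}+\nu)/(1+\beta)$.

**Positive-definiteness.** The Fourier coefficients of $\nu$ are $e_w(z)/\binom dw$ for $z\in\{\pm1\}^d$, where $e_j$ is the elementary symmetric polynomial of degree $j$. Let $s=\sum_iz_i$. The function $G(u)=\prod_i(1+z_iu)$ satisfies $(1-u^2)G'=(s-du)G$. Hence $q_j=j!\,e_j(z)$ obeys the Krawtchouk recurrence

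$$q_0=1,\qquad q_1=s,\qquad q_{j+1}=s\,q_j-j(d-j+1)\,q_{j-1}.$$

So $q_w(s)$ is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries at most $\sqrt{wd}$. Thus $q_w(s)=\prod_{i=1}^{w/2}(s^2-s_i^2)$ with $0\le s_i^2\le4wd$. If this product is negative, then $s^2\le4wd$, and each factor has absolute value at most $4wd$. Every Fourier coefficient of $\nu$ is therefore at least

$$-\frac{(4wd)^{w/2}}{(d-w)^w}=-\Big(\frac{32}{49}\Big)^{d/16}\ge-\beta,$$

and $\mu$ is positive-definite.

**Inflation.** The affine function $h(x)=(\sum_ix_i-d+2w)/(2w)$ equals one at $\mathbf 1$, and vanishes once exactly $w$ coordinates of $\mathbf 1$ are flipped. As a fully supported $p_X$ tends to $\delta_{\mathbf 1}$,

$$\operatorname{tr}(\tilde M^{-1}M)\ge\frac{\mathbb E\,h(X)^2}{\mathbb E\,h(\tilde X)^2}\longrightarrow1+\frac1\beta.$$

Eq. (1) with $k=d$ gives the claim. $\square$

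### A.6 Proof of Thm. 3—Safety is undecidable

Sketch: (i) express safety through matrices (Lem. 1), (ii) reduce it to a cubic inequality (Lem. 2), (iii) encode a game in translation-invariant quadratic forms (Lem. 3), and (iv) combine these by rounding to projections.

**Notation.** A *family* $A=(A_x)$ consists of Hermitian matrices of a common size $d$, indexed by a cyclic group. Put

$$\langle A,B\rangle=\sum_x\operatorname{tr}(A_xB_x),\qquad\|A\|^2=\langle A,A\rangle,\qquad(f*A)_x=\sum_jf(j)A_{x-j}.$$

For real $f$ we have $\|f*A\|\le\|f\|_1\|A\|$.

**Lemma 1** (matrix form of safety). *A law $\mu$ on $\mathbb Z_m$ is safe if and only if, for every $d$ and every positive-definite family $P$,*

$$\sum_x\operatorname{tr}\big(P_x\,(\mu*P)_x^{-1}\big)\le md.\tag{2}$$

*An instance with $\Omega>1$ yields a violation with $d=k+1$.*

*Proof.* Given an instance, put $P_x=\pi(-x)M\pi(-x)^\top$. Then $(\mu*P)_x=\pi(-x)\tilde M\pi(-x)^\top$, so each summand in Eq. (2) equals $\operatorname{tr}(\tilde M^{-1}M)$.

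Conversely, suppose $P$ violates Eq. (2). Viewing $\mathbb C^d$ as $\mathbb R^{2d}$ doubles both sides, so we may assume that $P$ is real. Let $\mathbb Z_m$ act on the first factor of $\mathcal X=\mathbb Z_m\times\mathbb R^d$. Take $X=(J,W)$ with $J$ uniform and $W\mid J\sim\mathcal N(0,P_J)$. The class of functions $h(j,w)=c+\theta_j^\top w$ is stable, with $k=md$. Its moment matrices are

$$M=1\oplus\bigoplus_x\frac{P_x}m,\qquad\tilde M=1\oplus\bigoplus_x\frac{(\mu*P)_x}m,$$

so $\Omega>1$. $\square$

Call a family $A$ on $\mathbb Z_m$ *admissible* if $A_x\preceq I$ for all $x$ and $\sum_xA_x=0$. Eq. (2) is unchanged by a common congruence of the $P_x$, so we may normalize their average to $I$. By continuity, a fully supported $\mu$ is then safe if and only if Eq. (2) holds for $P=I-A$, for all admissible $A$.

**Lemma 2** (cubic test). *Let $m\ge3$, let $f:\mathbb Z_m\to\mathbb Q$ be even, and let $\kappa\in(0,1]$ be rational. Put*

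$$C(A)=\sum_x\operatorname{tr}A_x^3-\langle A,f*A\rangle.$$

*One can compute a rational law $\mu$ on $\mathbb Z_m$ such that:*

*(a) if $C(A)\le-\kappa\|A\|^2$ for all admissible $A$, then $\mu$ is safe;*

*(b) if $C(A)\ge\kappa\|A\|^2$ for some admissible $A\ne0$, then $\mu$ is unsafe.*

*Proof.* **Sawtooth identity.** Define the odd function $b$ by $b(0)=0$ and $b(j)=\frac12-\frac jm$ for $0<j<m$. For admissible $A$, put $B=b*A$ and

$$H_x=B_x+\tfrac12A_x=\sum_{j=0}^{m-1}\Big(\frac12-\frac jm\Big)A_{x-j}.$$

Then $H_x-H_{x-1}=A_x-\frac1m\sum_yA_y=A_x$, so $H_{x-1}=B_x-\frac12A_x$. By cyclicity of the trace,

$$\operatorname{tr}H_x^3-\operatorname{tr}H_{x-1}^3=3\operatorname{tr}(A_xB_x^2)+\tfrac14\operatorname{tr}A_x^3.$$

Summing over $x$ gives the first identity below. The other two hold because $b$ is odd:

$$\sum_x\operatorname{tr}(A_xB_x^2)=-\frac1{12}\sum_x\operatorname{tr}A_x^3,\qquad\langle A,B\rangle=0,\qquad\langle A,b*b*A\rangle=-\|B\|^2.\tag{3}$$

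**The law.** Let $c$ be $f/12-b*b$ minus its average. Set

$$L=1+\|b\|_1+\|c\|_1,\qquad\epsilon=\frac{\kappa}{100m^2L^3},\qquad\mu=\frac1m+\epsilon b+\epsilon^2c.$$

Since $\epsilon L\le1/(2m)$, this is a fully supported rational law.

**Expansion.** For $P=I-A$ we have $\mu*P=I-D$, where $D=\epsilon B+\epsilon^2c*A$. Since $0\preceq P_x\preceq mI$,

$$\|D_x\|_{\rm op}\le\epsilon Lm\le\tfrac12,\qquad\|D\|\le\epsilon L\|A\|,\qquad\|D-\epsilon B\|\le\epsilon^2L\|A\|.$$

Insert $(I-D_x)^{-1}=I+D_x+D_x^2+D_x^3(I-D_x)^{-1}$ into the left side of Eq. (2). The last term contributes at most $2m^2L^3\epsilon^3\|A\|^2$ in absolute value. Replacing $D_x^2$ by $\epsilon^2B_x^2$ changes the sum by at most $2mL^2\epsilon^3\|A\|^2$. As $\sum_xD_x=0$, what remains is

$$md-\langle A,D\rangle+\epsilon^2\Big(\|B\|^2-\sum_x\operatorname{tr}(A_xB_x^2)\Big)=md+\frac{\epsilon^2}{12}\,C(A),$$

by Eq. (3) and the choice of $c$. The total error is at most $4m^2L^3\epsilon^3\|A\|^2=\epsilon^2\kappa\|A\|^2/25$. Both claims follow. $\square$

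**Games.** A *game graph* is a finite graph on $V=V_1\sqcup\dots\sqcup V_n$ in which every $V_q$ is a clique. A *solution* is a collection of projections $(\Pi_v)$ with $\sum_{v\in V_q}\Pi_v=I$ for each $q$, and $\Pi_u\Pi_v=0$ whenever $u,v$ are adjacent. We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

**Fact 1** (Ji et al., 2020; Kim et al., 2018). *From a Turing machine one can compute a game graph with the following properties. If the machine halts, the graph has a solution in a matrix algebra. Otherwise it has no solution in any tracial ultraproduct of matrix algebras.*

Indeed, Ji et al. compute a game that has a perfect finite-dimensional synchronous strategy in the first case, and entangled value at most $1/2$ in the second. The vertices are its question–answer pairs, omitting those that lose against themselves. Two vertices are adjacent if they share a question, or lose in either order on a question pair of positive probability. A perfect finite-dimensional synchronous strategy gives a matrix solution (Kim et al., §2). A solution in an ultraproduct gives entangled value one (Kim et al., Thm. 3.6).

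**Lemma 3** (cyclic encoding). *From a Turing machine one can compute $N$, $n$ and even functions $a_1,a_2,a_3:\mathbb Z_N\to\mathbb Q$ such that the forms $Q_i(E)=\langle E,a_i*E\rangle$ satisfy:*

*(a) if the machine halts, some family of projections has $\sum_xE_x=3nI$ and $Q_1=Q_2=Q_3=0$;*

*(b) otherwise, there are positive integers $r_1,r_2,r_3$ with $\sum_ir_iQ_i(E)\ge2\|E\|^2$ for all families of projections.*

*Proof.* **Construction.** Take the graph of Fact 1. Let $N=100^{2|V|}$, and name the powers $1,100,\dots,100^{2|V|-1}$ as $s_v,g_v$ for $v\in V$. An integer combination of these, with coefficients below $100$ in absolute value, vanishes in $\mathbb Z_N$ only if it is trivial. All comparisons below can therefore be made coefficient by coefficient. Define

$$\Lambda=\{ig_v:v\in V,\ |i|\le2\}\ \cup\ \{s_u-s_v+ig_u+jg_v:u\ne v\text{ non-adjacent},\ |i|,|j|\le1\},$$

and $\Gamma=\{g_v,-2g_v:v\in V\}$. Take $a_1=\mathbf 1_{\Lambda^c}$, $a_2=\delta_0-\frac12(\mathbf 1_\Gamma+\mathbf 1_{-\Gamma})$ and $a_3=3n\delta_0-1$. Write $G_x^\pm=\sum_{y\in x\pm\Gamma}E_y$. On families of projections, for either sign,

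$$Q_1=\sum_{x-y\notin\Lambda}\operatorname{tr}(E_xE_y),\qquad Q_2=\sum_x\operatorname{tr}\big(E_x(I-G_x^\pm)\big),\qquad Q_3=3n\sum_x\operatorname{tr}E_x-\operatorname{tr}\Big(\sum_xE_x\Big)^2.$$

**Part (a).** Given a solution, put $E_{s_v+ig_v}=\Pi_v$ for $|i|\le1$, and zero elsewhere. Then $Q_1=0$ by the definition of $\Lambda$. Each of these points has exactly one of them in $x+\Gamma$, and it lies in the same triple. So $G_x^+=E_x$ at these points, and $Q_2=0$. Finally $\sum_xE_x=3nI$, which gives $Q_3=0$.

For part (b), we first consider any family of projections in a von Neumann algebra with a faithful finite trace. Clearly $Q_1\ge0$.

**Step 1: if $Q_1=0$, then $Q_2\ge0$.** Now $E_xE_y=0$ whenever $x-y\notin\Lambda$. No difference of distinct elements of $\Gamma$ lies in $\Lambda$. Hence $G_x^\pm$ are projections and $Q_2\ge0$. Equality forces $E_xG_x^\pm=E_x$ for all $x$.

**Step 2: if $Q_1=Q_2=0$, the family splits into triples.** Fix $x,v$ and write $e_i=E_{x+ig_v}$. Then $e_ie_j=0$ for $3\le|i-j|\le5$. For $0<|i-j|\le3$, insert $G^\pm_{x+ig_v}$ between $e_i$ and $e_j$. Terms involving $g_u$ with $u\ne v$ annihilate $e_j$, so

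$$e_ie_j=e_i(e_{i+1}+e_{i-2})e_j=e_i(e_{i-1}+e_{i+2})e_j.$$

Taking $(i,j)=(0,2)$, $(-1,2)$ and $(0,1)$ gives

$$e_0e_2=e_0e_1e_2,\qquad e_{-1}e_0e_2=e_{-1}e_1e_2=0,\tag{4}$$

$$e_0e_1=e_0e_{-1}e_1+e_0e_2e_1.\tag{5}$$

Multiply Eq. (5) by $e_2$ on the right and use Eq. (4). This gives $e_0e_2=e_0e_2e_1e_2$, so $e_0e_2(I-e_1)e_2e_0=0$. Hence $e_0e_2e_1=e_0e_2$. The relations are invariant under $i\mapsto2-i$, so also $e_2e_0e_1=e_2e_0$.

Now multiply Eq. (5) by $e_2$ on the left. Since $e_2e_0e_{-1}=0$, we get $e_2e_0=e_2e_0e_2$, which is self-adjoint. Thus $e_0$ and $e_2$ commute, and $e_0e_2$ is a projection below each of $e_0,e_1,e_2$.

By translation, $F_i=e_{i-1}e_{i+1}$ is a projection below $e_{i-1},e_i,e_{i+1}$. Denote it by $F_\ell$, where $\ell$ is the corresponding *triple* $\{y-g_v,y,y+g_v\}$ of *type* $v$. Eq. (5) now reads $e_0e_1=F_0+F_1$, and $e_0e_{-2}=F_{-1}$. Summing over $v$,

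$$E_x=E_xG_x^+=\sum_{\ell\ni x}F_\ell.\tag{6}$$

**Step 3: if $Q_1=Q_2=0$, then $Q_3\ge0$, and equality yields a solution.** Suppose $F_\ell F_{\ell'}\ne0$ for triples of types $u,v$ whose centers differ by $z$. Then $z+ig_u+jg_v\in\Lambda$ for all $|i|,|j|\le1$.

- If $u=v$, then $z\pm2g_u\in\Lambda$, so the $g_u$-coefficient of $z$ is zero. The only element of $\Lambda$ with $g_u$-coefficient $2$ is $2g_u$. Hence $z=0$ and $\ell=\ell'$.
- If $u\ne v$, some element of $\Lambda$ has nonzero coefficients on both $g_u$ and $g_v$. Hence $u,v$ are non-adjacent.

So $\Pi_v=\sum_{\ell\text{ of type }v}F_\ell$ is a projection, and $\Pi_u\Pi_v=0$ for adjacent $u,v$. In particular, $\Sigma_q=\sum_{v\in V_q}\Pi_v$ is a projection. Eq. (6) gives $\sum_xE_x=3\sum_q\Sigma_q$, whence

$$Q_3=9\sum_{q<q'}\operatorname{tr}(\Sigma_q-\Sigma_{q'})^2\ge0.$$

If $Q_3=0$ and $E\ne0$, all $\Sigma_q$ equal one nonzero projection. The $\Pi_v$ then form a solution in the corner cut out by it.

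**Step 4: compactness.** Let $\mathcal K\subset\mathbb R^3$ be the closure of the vectors $(Q_1,Q_2,Q_3)(E)/\|E\|^2$, over nonzero families of matrix projections of all sizes. It is compact. Restricting a family to the span of its ranges, we may assume $d\le\|E\|^2\le Nd$. Each point of $\mathcal K$ is therefore attained by a nonzero family of projections in a tracial ultraproduct of matrix algebras. A nonzero corner of such an ultraproduct is again one, since projections lift.

Suppose the machine does not halt. By Steps 1–3 and Fact 1, every $(y_1,y_2,y_3)\in\mathcal K$ satisfies

$$y_1\ge0,\qquad y_1=0\Rightarrow y_2\ge0,\qquad y_1=y_2=0\Rightarrow y_3>0.$$

If $\varphi\ge0$ and $\psi$ are continuous on a compact set, and $\psi>0$ wherever $\varphi=0$, then $r\varphi+\psi>0$ for large $r$. Apply this on $\mathcal K\cap\{y_1=0\}$, and then on $\mathcal K$. We obtain positive integers $r,r'$ with $r'y_1+ry_2+y_3>0$ on $\mathcal K$. Scaling by a large integer proves (b). $\square$

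**Completing the proof.** Fix a Turing machine. For each triple $r$ of positive integers, define

$$a=\sum_ir_ia_i,\qquad\alpha=\lceil\|a\|_1\rceil+2,\qquad R=4\alpha^2,\qquad m=N(1+36nR).$$

Identify $\mathbb Z_N$ with the subgroup of order $N$ in $\mathbb Z_m$, and extend $a$ by zero. For families on $\mathbb Z_m$, put

$$Q(A)=\langle A,a*A\rangle,\qquad\Delta(A)=\sum_x\operatorname{tr}(A_x^2-A_x^3).$$

Note that $Q$ is a sum of copies of $\sum_ir_iQ_i$, one for each coset of $\mathbb Z_N$. Let $\mu_r$ be the law of Lem. 2 with $f=\delta_0+(a-\frac12\delta_0)/R$ and $\kappa=1/(4R)$. For this $f$,

$$R\,C(A)=\tfrac12\|A\|^2-Q(A)-R\,\Delta(A).\tag{7}$$

**If the machine halts, every $\mu_r$ is unsafe.** Take $E$ from Lem. 3(a), so that $\|E\|^2=3nd$. Put $A=E$ on $\mathbb Z_N$ and $A_x=-\eta I$ elsewhere, where $\eta=3n/(m-N)\le1/(12R)$. This family is admissible. The subgroup contributes nothing to $Q$ or $\Delta$, and the rest has squared norm $(m-N)\eta^2d=\eta\|E\|^2$. Hence

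$$Q(A)+R\,\Delta(A)\le(\alpha+2R)\,\eta\,\|E\|^2\le\tfrac14\|A\|^2.$$

By Eq. (7), $C(A)\ge\kappa\|A\|^2$, and Lem. 2(b) applies.

**If the machine does not halt, some $\mu_r$ is safe.** Take $r$ from Lem. 3(b). The form $Q'=Q-2\|\cdot\|^2$ has norm at most $\alpha$, and is nonnegative on families of projections over $\mathbb Z_m$.

Given admissible $A$, let $E_x$ be the spectral projection of $A_x$ on $(\frac12,1]$, and put $W=A-E$. For every real $\lambda\le1$,

$$\big(\lambda-\mathbf 1\{\lambda>\tfrac12\}\big)^2\le2\lambda^2(1-\lambda),$$

so $\|W\|^2\le2\Delta(A)$. Expanding $Q'(A-W)\ge0$,

$$Q'(A)\ge-2\alpha\|A\|\|W\|-\alpha\|W\|^2\ge-\|A\|^2-(\alpha^2+\alpha)\|W\|^2\ge-\|A\|^2-R\,\Delta(A).$$

Thus $Q(A)+R\,\Delta(A)\ge\|A\|^2$. By Eq. (7), $C(A)\le-\kappa\|A\|^2$, and Lem. 2(a) applies.

**Conclusion.** The laws $\mu_r$ are computable from the machine and $r$, and the machine fails to halt if and only if one of them is safe. An enumeration of the safe laws would therefore enumerate the non-halting machines, which is impossible. This proves the main claim and (A).

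For (B), whether Eq. (2) has a violation of a given size $d$ is a first-order statement about real numbers, and is decidable (Tarski, 1951). By Lem. 1, a computable bound on the smallest failing $k$ would then decide safety, contradicting (A). $\square$
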